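# The Cost of Query-Optimal Quantum Signal Processing Without Angle Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation-based quantum signal processing, introduced by Alase and compiled explicitly by Ko, block encodes a degree-$d$ Laurent polynomial of a unitary $U$ with one call to a table of its values. It spends $8d-2$ queries to $U$ and $U^\dagger$, whereas $2d$ suffice after phase finding. In this work, we determine how many table calls are needed to close this gap when all other gates are independent of the polynomial. With $2d+D$ queries, a sufficiently large constant subnormalization and a sufficiently small fixed error, $\Theta(L)$ calls are necessary and sufficient, where $L=\log_2(2+d/(D+1))$. An exact encoding needs only $\mathcal O(L^3)$ calls. For ordinary polynomials, the same call bounds with $D=0$ remove every query to $U^\dagger$, at subnormalization $\sqrt2$ and with $\mathcal O(d)$ queries to $U$. We also prove that the loss in normalization cannot be avoided cheaply. With $2d$ queries, small error and subnormalization below an absolute constant $\alpha_0>1$, any such circuit needs $\Omega(d/\log d)$ calls.

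## I. Introduction

Quantum signal processing (QSP) [1, 2] turns queries to a unitary $U$ into a block encoding of a polynomial of $U$. Its generalized form (GQSP) [3] implements every Laurent polynomial $f$ of degree $d$ with $\|f\|_\infty\le1$, using the minimum possible $2d$ queries. The circuit contains $2d+1$ single-qubit gates whose angles solve a nonlinear problem in the coefficients of $f$.

Alase [4] showed that this problem can be bypassed. His circuit sees $f$ only through one call to a diagonal block encoding of $4d$ function values, which we call the *table*. Ko [5] gave an explicit table, and with it an exact circuit compiled in $\mathcal O(d\log d)$ time. This circuit has subnormalization $\sqrt2$ and about four times the optimal query count. It also queries $U^\dagger$ when $f$ has no negative powers, which is undesirable if $U=e^{iH}$ is a time evolution that cannot be reversed.

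In this work, we ask how far these overheads can be reduced while the table remains the only part of the circuit that depends on $f$. We show that calling the table several times allows exactly $2d$ queries. At small fixed error, the number of calls is then $\Theta(\log d)$ for large constant subnormalization, and $d$ up to logarithmic factors for subnormalization close to one. The same construction removes the inverse queries for ordinary polynomials. It is a feedback network in which each level doubles the number of coefficients that have been processed, so that $\mathcal O(\log d)$ levels replace the $2d$ steps of layer stripping.

## II. Comparison to related work

GQSP requires a classical description of $f$. Given a suitable complementary polynomial, its angles can be computed in $\mathcal O(d\log^2d)$ time [6]. The circuits of [4, 5] need only the table. Alase notes that his query count can be lowered to $6d$, and further at the cost of a larger subnormalization. Those variants still make one call, so by Theorem 2 their subnormalization is $\Omega(\log d)$ at $2d$ queries. To our knowledge, no earlier circuit reaches $2d$ queries with bounded subnormalization and polylogarithmically many calls. Table I summarizes the comparison.

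| Method | Queries | Subnormalization | Error | Dependence on $f$ |
|---|---|---|---|---|
| GQSP [3] | $2d$ | $1$ | $0$ | $2d+1$ computed gates |
| Alase, Ko [4, 5] | $8d-2$ | $\sqrt2$ | $0$ | $1$ call |
| Theorems 1(a), 2 | $2d$ | large constant | small, fixed | $\Theta(\log d)$ calls |
| Theorem 1(a) | $2d$ | large constant | $0$ | $\mathcal O(\log^3d)$ calls |
| Theorem 1(b), ordinary polynomials | $\mathcal O(d)$, no $U^\dagger$ | $\sqrt2$ | $0$ | $\mathcal O(\log^3d)$ calls |
| Theorem 3 | $2d$ | at most $\alpha_0$ | small | $\Omega(d/\log d)$ calls |

*Table I. Resources for block encoding a polynomial of degree $d$.*

We convert our network into a circuit by the transducer method of Belovs, Jeffery and Yolcu [7], including its scheduling of different oracles at different rates. Low [8] develops this method into a general theory of quantum filter networks, and Laneve [9] relates QSP for a known polynomial to the adversary bound. Our incoming and outgoing subspaces are those of Lax–Phillips scattering [10]. The new ingredients are the doubling network, which is built from the table alone, and a correction that makes its output exact.

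For one call and zero error, Theorem 2 is a form of the classical Lozinski–Kharshiladze bound on polynomial projections [11]. Its proof combines the averaging argument behind that bound with a matrix Riesz product of the kind used by Fournier [12]. The proof of Theorem 3 uses average encoding [13] and quantum information cost [14].

## III. Main Result

Let $d=2^m\ge2$, and let $\|\cdot\|_\infty$ be the supremum norm on the unit circle. A *forward query* is a controlled-$U$, and an *inverse query* is a controlled-$U^\dagger$.

**Definition 1 (Table).** Let $\omega=e^{2\pi i/N}$. A table of a scalar or matrix function $F$ on $N$ nodes is a unitary $\sum_r|r\rangle\langle r|\otimes O_r$ with $\langle0|O_r|0\rangle=F(\omega^r)$. A *call* is one use of the table or its inverse, possibly controlled.

**Definition 2 (Black-box encoding).** A black-box circuit consists of queries, calls to a table of $f$ on $4d$ nodes, and *fixed* ancilla gates that do not depend on $f$ or $U$. Its ancilla-zero block is $A_f(U)$ for a Laurent polynomial $A_f$, called its *amplitude*. It is an $(\alpha,\epsilon)$-encoding of a class of functions if $\|\alpha A_f-f\|_\infty\le\epsilon$ for every $f$ in the class.

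Theorem 1 works with any table and needs only the normalization of [5], namely $|f|\le1$ at the $4d$ nodes. Theorems 2 and 3 hold even if the circuit is promised that $\|f\|_\infty\le1$ and that the table is the one in [5],
$$O_r=R_z\big(-2\arg f(\omega^r)\big)\,R_y\big(2\arccos|f(\omega^r)|\big).\tag{1}$$
For an integer $D\ge0$, put $L=\log_2(2+d/(D+1))$. All implied constants are absolute.

**Theorem 1 (Construction).** Let $0\le\epsilon\le1$ and $\Gamma=L\min\{\epsilon^{-2},L^2\}$, so that $\Gamma=L^3$ when $\epsilon=0$.

(a) For an absolute constant $\alpha_1$, Laurent polynomials of degree $d$ have an $(\alpha_1,\epsilon)$-encoding with at most $2d+D$ queries and $\mathcal O(\Gamma)$ calls.

(b) Ordinary polynomials of degree $d$ have a $(\sqrt2,\epsilon)$-encoding with $\mathcal O(d)$ forward queries, no inverse queries, and $\mathcal O(\Gamma)$ calls, where $\Gamma$ is taken at $D=0$.

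**Theorem 2 (Logarithmic lower bound).** Let $\epsilon\le1/200$. An $(\alpha,\epsilon)$-encoding of Laurent polynomials of degree $d$ with at most $2d+D$ queries and $k$ calls satisfies $\alpha k=\Omega(L)$. The same holds for ordinary polynomials of degree $d$, with at most $D$ inverse queries and any number of forward queries.

**Theorem 3 (Subnormalization close to one).** There are constants $\alpha_0>1$ and $\epsilon_0>0$ with the following property. Consider a circuit made of at most $2d$ queries, fixed gates, and $k$ further gates at fixed positions. The latter act on $q_1,\dots,q_k$ ancilla qubits and may depend arbitrarily on $f$. If the circuit is an $(\alpha,\epsilon)$-encoding of Laurent polynomials of degree $d$, with $\alpha\le\alpha_0$ and $\epsilon\le\epsilon_0$, then $\sum_iq_i=\Omega(d)$.

Theorem 3 allows unlimited classical preprocessing, and GQSP attains its bound.

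**Corollary 1.** Fix constants $0<\epsilon\le\min\{\epsilon_0,1/200\}$ and $\alpha\ge1$. Under the promises above and with $2d$ queries, the optimal number of calls is $\Theta(\log d)$ if $\alpha\ge\alpha_1$. It lies between $\Omega(d/\log d)$ and $\mathcal O(d\log d)$ if $\alpha\le\alpha_0$.

Theorems 2 and 3 are proved in Appendices B and C. Theorem 1 rests on the following proposition.

**Proposition 1.** Let $n$ be a power of two, and let $F$ be an $s\times s$ matrix polynomial of degree at most $n$. Suppose that a table of $F$ on any power-of-two number of nodes costs one call. For $0\le\epsilon\le1$, there is a $(6/5,\epsilon)$-encoding of $F$ with $\mathcal O(n)$ forward queries, no inverse queries, and $\mathcal O(M\min\{\epsilon^{-2},M^2\})$ calls, where $M=\Theta(\log(n+2))$.

We work in an eigenspace of $U$ with eigenvalue $z$. A circuit implements a function with *weight* $w$ if its amplitude is that function divided by $w$. Weights add under linear combinations of unitaries [15]. Branches with the same pattern of queries and calls share both. A bounded number of arbitrary branches can share their forward queries, at the price of adding their calls.

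### A. A feedback network with logarithmically many levels

Fix a large absolute constant $C$, which is a power of two, and set
$$2^M=Cn,\qquad R=2^{M+2},\qquad Q=16C\,2^M,\qquad N=2Q .$$
For real $t,c$ with $t^2+c^2=1$, add an ancilla rotated to $t|0\rangle+c|1\rangle$. This gives a table $O$ of $tF$ on $N$ nodes, acting on a space $\mathcal H$. We assume $|t|<1$ and eventually take $t=0.9$.

Let $\Omega=\sum_r\omega^r|r\rangle\langle r|$, and let $|+\rangle$ be the uniform state of the node register. For $|j|\le R$, define isometries from $\mathbb C^s$ to $\mathcal H$ by
$$\mathrm{out}_j=\Omega^j|+\rangle|0\rangle,\qquad \mathrm{in}_j=O\,\mathrm{out}_j .$$
We treat these as vectors. Each family is orthonormal, and $\Omega$ shifts the indices of both. If $F_\nu$ are the coefficients of $F$, then
$$\mathrm{out}_i^\dagger\,\mathrm{in}_j=tF_{i-j},\qquad\text{which vanishes for }i<j.\tag{2}$$
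Put $x=\sum_{|j|\le R}z^{-j}\,\mathrm{in}_j$ and $\Lambda=z\Omega^{-1}$. Then
$$\mathrm{in}_j^\dagger x=z^{-j},\qquad \mathrm{out}_j^\dagger x=z^{-j}\,tF(z)\qquad(|j|\le R-n).\tag{3}$$
For $a\le b$, let $P_{a,b}$ project onto the span of the $\mathrm{in}_j$ with $j>a$ and the $\mathrm{out}_i$ with $i<b$. These projectors increase with the interval $[a,b]$.

**Lemma 1 (Translation).** Let $[a,b]\subset[a',b']\subset[-2^M,2^M]$ and $E=P_{a',b'}-P_{a,b}$. The range of $E$ lies in the span of the $\mathrm{in}_j$ and $\mathrm{out}_j$ with $j\in[a',b']$. For $0\le\ell\le2^M$,
$$\Lambda^\ell Ex=(P_{a'-\ell,\,b'-\ell}-P_{a-\ell,\,b-\ell})\,x .$$

*Proof.* By (2), $P_{a,b}$ is the sum of three mutually orthogonal projectors. They project onto the $\mathrm{in}_j$ with $j>b$, onto the $\mathrm{out}_i$ with $i<a$, and onto the span of $\{\mathrm{in}_j\}_{a<j\le b}\cup\{\mathrm{out}_i\}_{a\le i<b}$. All indices outside $[a',b']$ therefore cancel in $E$, and $\Omega^{-\ell}E\Omega^\ell$ is the translated difference. By (3), $\Lambda^\ell x$ and $x$ have the same inner products with the vectors involved in that difference. ∎

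For $\ell=1,2,4,\dots$, define
$$u_\ell=(P_{-\ell,0}-P_{0,0})x,\qquad v_\ell=(P_{0,\ell}-P_{0,0})x,\qquad w_\ell=(P_{-\ell,\ell}-P_{0,\ell})x .$$
Equations (2) and (3) give $u_1=\mathrm{in}_0$ and $v_1=\mathrm{out}_0\,tF(z)$, so our task is to convert $u_1$ into $v_1$. Lemma 1 gives, for $\ell<2^M$, the doubling identities
$$u_\ell+\Lambda^\ell(v_{2\ell}-v_\ell)=(P_{-\ell,\ell}-P_{0,0})x=v_\ell+w_\ell,\qquad u_\ell+\Lambda^\ell w_\ell=u_{2\ell}.\tag{4}$$
Only nonnegative powers of $z$ occur. Each sum in (4) is orthogonal, and its terms are separated by $P_{-\ell,0}$ or $P_{0,\ell}$. We next show how to separate such terms with the table.

**Lemma 2 (Reflection).** Let $P=P_{a,b}$. There is a unitary on $\mathcal H\oplus\mathcal H$, using two calls, that maps $y\oplus\mu(y)$ to $(2P-\mathbb I)y\oplus\mu(y)$ for a linear map $\mu$.

*Proof.* Let $\Pi_{\rm in}$ and $\Pi_{\rm out}$ project onto the two families that define $P$. The projector $\Pi_{\rm out}$ is fixed, and $2\Pi_{\rm in}-\mathbb I$ is a fixed reflection conjugated by $O$. The unitary swaps the $\Pi_{\rm out}$ components of the two summands, applies $2\Pi_{\rm in}-\mathbb I$ to the first, and swaps again.

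Put $y_0=(\mathbb I-\Pi_{\rm out})y$, and write $Py_0=y_1-\mu$ with $y_1\in\operatorname{ran}\Pi_{\rm in}$ and $\mu\in\operatorname{ran}\Pi_{\rm out}$. After the first swap, the first summand holds $y_0+\mu=(\mathbb I-P)y_0+y_1$. The reflection turns this into $(2P-\mathbb I)y_0+\mu$. Since $(2P-\mathbb I)y_0$ is orthogonal to $\operatorname{ran}\Pi_{\rm out}$, the second swap restores $\mu$ and adds back $\Pi_{\rm out}y$. ∎

A *network* consists of unitary gadgets joined by wires. The wires are orthogonal copies of $\mathcal H$. A wire carries $y$ *with intensity* $p$ if it contains $\sqrt p\,y$. We use three operations.

- A fixed beam splitter divides $y$ with intensity $p+p'$ into copies with intensities $p$ and $p'$, or joins two such copies.
- The unitary $\begin{pmatrix}P&\mathbb I-P\\ \mathbb I-P&P\end{pmatrix}$ *splits* $y$ into $Py$ and $(\mathbb I-P)y$, or *merges* these two. It is $\operatorname{diag}(\mathbb I,2P-\mathbb I)$ conjugated by a Hadamard gate. We realize it by Lemma 2, with $\mu$ on a memory wire from the gadget to itself.
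- A *delay wire* multiplies its content by $z^\ell$, and the receiving gadget applies $\Omega^{-\ell}$. Together they apply $\Lambda^\ell$.

There is one level for each $\ell=2^h$ with $0\le h<M$. Put $p=1/(2\ell)$ and $q=2^{-M}$. The level receives $u_\ell$ with intensity $2p$ from below and $v_{2\ell}$ with intensity $p-q$ from above. It acts as follows.

1. Split $v_{2\ell}$ by $P_{0,\ell}$ into $v_\ell$ and $v_{2\ell}-v_\ell$.
2. Join the latter with a copy of intensity $q$ supplied by an external *port*. Send the result through a delay wire.
3. Divide $u_\ell$ into two copies of intensity $p$. Merge one with the delayed vector by $P_{-\ell,0}$, and split the result by $P_{0,\ell}$ into $v_\ell$ and $w_\ell$.
4. Send $w_\ell$ through a second delay wire and merge it with the other copy of $u_\ell$ by $P_{-\ell,0}$. Send $u_{2\ell}$ upward with intensity $p$.
5. Join the two copies of $v_\ell$, and send $v_\ell$ downward with intensity $2p-q$.

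By (4), this is a steady state: applying the delays and then all gadgets simultaneously restores the content of every wire. The top level has $p=q$, so it receives nothing from above, and we discard its upward output. The bottom level receives $\mathrm{in}_0$ and returns $\kappa\,\mathrm{out}_0\,tF(z)$, where $\kappa=\sqrt{1-q}$. There are $\mathcal O(M)$ wires. One simultaneous application of the gadgets costs two calls, because they act on orthogonal summands.

The circuit will not be given the wire contents or the port inputs. To correct for their absence, we need to evaluate them at the nodes. Say that $y(t,c,z)$ has *size* $\lambda$ if $y=\sum_{j\ge0}t^jy_j$ for $|t|<1$, where:

- each $y_j$ is a polynomial of degree $\mathcal O(1)$ in $(t,c)$;
- for every $(t,c)$ on the unit circle, a table of $y_j$ on $N$ nodes, with weight $\mathcal O(\lambda(j+1)^2)$, costs $\mathcal O(j+1)$ calls.

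**Lemma 3.** The wire contents and port inputs are ordinary polynomials in $z$ of degree at most $R$. Each wire content has size $1$. The port input of level $\ell$ has size $2^{-M/2}\min\{\ell,n\}^{1/2}$.

*Proof.* Every projector used has $a\le0$, so their differences annihilate $\mathrm{in}_j$ for $j>0$. This proves the first claim.

Let $Y$ have as its columns any of our families of $\mathrm{in}_j$ and $\mathrm{out}_i$. It is linear in $(t,c)$ and is a block of a one-call circuit with weight $\sqrt2$. By (2),
$$Y^\dagger Y=\mathbb I+tW,\qquad W=\begin{pmatrix}0&T^\dagger\\T&0\end{pmatrix},$$
where $T$ is a block of the table of $F$ between fixed gates. Thus $(Y^\dagger Y)^{-1}=\sum_j(-t)^jW^j$, and $W^j$ costs $\mathcal O(j)$ calls with weight one. Each $P_{a,b}$ has the form $Y(Y^\dagger Y)^{-1}Y^\dagger$. The map $\mu$ of Lemma 2 is $-1$ times the "out" part of $Y(Y^\dagger Y)^{-1}Y^\dagger(\mathbb I-\Pi_{\rm out})$, so it also contains one inverse.

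By Lemma 1, at level $\ell$ we may replace $x$ by its projection $Y(Y^\dagger Y)^{-1}Y^\dagger x$ onto the indices $|j|\le2\ell$. By (3), $Y^\dagger x$ can be prepared at each node with one call and weight $\mathcal O(\sqrt\ell)$. All intensities at this level are at most $1/\ell$. Each wire content is therefore a bounded sum of products of bounded weight, each with at most three inverses. Expanding the inverses gives at most $(j+1)^2$ terms of order $t^j$ per product.

The same argument gives size $\sqrt{q\ell}$ for the port. Moreover, by Lemma 1 and (2), $P_{0,2\ell}-P_{0,\ell}$ annihilates $\mathrm{in}_j$ for $j<-n$. Replacing $x$ by $\sum_{j=-n}^0z^{-j}\mathrm{in}_j$ gives size $\sqrt{qn}$. ∎

### B. From the network to an exact circuit

*Proof of Proposition 1.* We run the network for $K$ steps and then correct the result.

**The main circuit.** Give each wire a first-in, first-out queue of copies of $\mathcal H$. The two delay wires at level $2^h$ have queues of length
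$$B_h=\max\{1,\lfloor K/K_h\rfloor\},\qquad K_h=C\,2^{(M-h)/2}.$$
All other queues have length one. Prepare $K$ orthogonal input slots, each containing $\mathrm{in}_0/\sqrt K$, and leave the queues and ports empty.

Step $i$ applies all gadgets to input slot $i$, fresh port slots, and the oldest entry of each queue. It appends the results to the queues and writes the output to output slot $i$. Discarded outputs go to fresh slots. Before each step $i\equiv1\pmod{B_h}$, apply $U^{2^h}$ to both delay queues of level $2^h$. Every entry then receives its delay exactly once before it is used. Finally, project onto the state with $\mathrm{out}_0/\sqrt K$ in each output slot.

Call the resulting amplitude $A$. The circuit makes $2K+1$ calls, and its number of forward queries is at most
$$\sum_h2^h\lceil K/B_h\rceil\le3\sum_h2^hK_h\le8C\,2^M=Q/2 .$$

**The error.** If every queue entry and every port slot initially held its steady-state vector divided by $\sqrt K$, the amplitude would be exactly $\kappa tF$. By linearity, $\kappa tF-A$ is a sum of terms $r=\mathcal By$. Here $y$ is a group of missing vectors and $\mathcal B$ is a block of the main circuit. We use the following groups, whose sizes come from Lemma 3.

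| Missing vectors | Size | Frequencies of $r$ |
|---|---|---|
| port slots of level $2^h$ | $\min\{2^{(h-M)/2},C^{-1/2}\}$ | $[2^h,Q]$ |
| delay queues with $B_h>1$ | $K_h^{-1/2}$ | $[2^h,Q]$ |
| all queues of length one | $\sqrt{M/K}$ | $[0,Q]$ |

The upper frequency limit holds because $Q/2+R\le Q$. The lower limit $2^h$ holds because those vectors must cross a delay wire of their level before they can reach the output.

**The correction.** Expand $y=\sum_jt^jy_j$. A table of $\mathcal By_j$ costs $\mathcal O(K+j)$ calls and no queries: prepare $y_j$, and run the main circuit with $U$ replaced by the diagonal unitary of the nodes. Lemma 5(iii) in Appendix A gives a linear interpolation circuit that reproduces $r$ from its node values. It multiplies the weight by $\mathcal O(\log C+M-h)$ in the first two cases and by $\mathcal O(M)$ in the third. Applying it to each term of the series gives
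$$\kappa tF=A+\sum_{j\ge0}t^jR_j .\tag{5}$$
Here $A$ and the $R_j$ are polynomials in $(t,c)$ of degree at most some $k_0=\mathcal O(K)$. Each $R_j$ is implemented by $Q$ forward queries, then $\mathcal O(K+j)$ calls, then $Q$ forward queries. Its weight is $\eta(j+1)^2$, where summing over the groups gives
$$\eta=\mathcal O\!\left(\frac{\log^2C}{\sqrt C}+\frac{M^{3/2}}{\sqrt K}\right).\tag{6}$$

**The case $\epsilon^{-2}<M^2$.** Take $K$ to be a large constant times $M/\epsilon^2$, and set $t=0.9$. Leave the third group uncorrected, which removes the second term of (6). Truncate (5) at $j=K$. The resulting error is $\mathcal O(\sqrt{M/K})$, which is at most $\epsilon$ after division by $\kappa t$.

**The exact case.** Otherwise, take $K$ to be a large constant times $M^3$. We turn (5) into a finite identity. Average it over $c$ and $-c$, which preserves all weights. Now $A$ and the $R_j$ are polynomials in $t$ alone, of degree at most $k_0$. The coefficients of $R_j$ are at most $e^{\mathcal O(k_0)}\eta(j+1)^2$, so (5) is an identity of convergent power series. For $J\ge k_0$, keeping the powers of $t$ up to $J$ gives
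$$\kappa tF=A+\sum_{j=0}^{J-k_0}t^jR_j+\sum_{j=J-k_0+1}^{J}t^j\,[R_j]_{\le J-j},\tag{7}$$
where the bracket denotes truncation in $t$.

Set $t=0.9$. By Lagrange interpolation, each truncated value is a linear combination of the values of $R_j$ at $k_0+1$ equally spaced points of $[-1,1]$. The coefficients have absolute sum $e^{\mathcal O(k_0)}$. If $J$ is a sufficiently large constant multiple of $k_0$, the factor $0.9^j$ makes the total weight of the last sum at most $\eta$. Thus (7) implements $F$ exactly.

In both cases, all correction branches share one pattern of queries and calls. The full circuit has $2Q=\mathcal O(n)$ queries and $\mathcal O(K)$ calls. Its weight is $(1+\mathcal O(\eta))/(0.9\kappa)$, which is at most $6/5$ when $C$ and the constant in $K$ are large. ∎

### C. The proof of the main result

*Proof of Theorem 1.* For (b), Lemma 5(i) supplies tables of $\sqrt{3/4}\,f$. Apply Proposition 1 and note that $\tfrac65\sqrt{4/3}<\sqrt2$.

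For (a), put $n=2d$ and $g=z^df$. This is an ordinary polynomial of degree $n$, and we have its table on $2n$ nodes. Let $C_1$ be a large constant power of two. If $n<2C_1$, sum the $n+1$ monomials of $g$ using Lemma 5(ii) with tents of width one.

Otherwise, put $p=n/C_1$. The tents $\tau_{ip,p}$ of Lemma 5, for $0\le i\le C_1$, sum to one on $[0,n]$. They decompose $g$ as $\sum_ig_i$. Each $g_i$ with $0<i<C_1$ is implemented with weight one, one call and at most $n$ forward queries. The piece $g_0$ has degree less than $p$, and a table of it on any number of nodes costs one call.

Let $s$ be the largest power of two with $s\le\min\{p,D/2+1\}$. Define
$$\psi(z)=s^{-1/2}(1,z,\dots,z^{s-1})^{\mathsf T},\qquad F_{ab}(w)=\sum_{j\ge0}(g_0)_{js+b-a}\,w^j\quad(0\le a,b<s).$$
Then $F$ has degree at most $p/s$, and $F(z^s)\psi(z)=g_0(z)\psi(z)$. For $|w|=1$, the vectors $\psi(\zeta)$ with $\zeta^s=w$ form an orthonormal basis that does not depend on $f$. A table of $F$ therefore costs one call.

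Apply Proposition 1 to $F$ and $U^s$, with error $\epsilon/2$. Prepare $\psi(z)$ beforehand, and project with $z^{s-1}\psi(z)^\dagger$ afterwards. Each of these two operations takes $s-1$ forward queries. We obtain $z^{s-1}g_0$ with weight $6/5$, $\mathcal O(\Gamma)$ calls and $\mathcal O(p)$ queries. For large $C_1$, this is at most $n$ queries.

Write the last piece as $g_{C_1}(z)=z^n\tilde g(1/z)$, where $\tilde g$ has degree less than $p$. Construct the same circuit for $z^{s-1}\tilde g$ and pad it to $n'=n+2(s-1)$ queries. Inverting all controls replaces $\operatorname{diag}(1,z)$ by $z\operatorname{diag}(1,1/z)$, so the new circuit implements $z^{s-1}g_{C_1}$.

Multiply the middle pieces by $z^{s-1}$ and combine all pieces. This implements $z^{d+s-1}f$ with constant weight and $n'\le2d+D$ shared queries. Finally, replace $d+s-1$ of the queries $\operatorname{diag}(1,z)$ by inverse queries $\operatorname{diag}(1/z,1)$. ∎

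*Proof of Corollary 1.* A controlled table acts on $\mathcal O(\log d)$ qubits, so only the bound $\mathcal O(d\log d)$ remains. Use $\mathcal O(\log d)$ Hadamard tests per node to estimate all $4d$ values coherently, with error $\epsilon/10$ and total failure probability $\epsilon/10$. Controlled on the estimates, run GQSP for a polynomial of norm at most one that agrees with them to this accuracy, and then uncompute. The amplitude is the average of these polynomials. By (8) below, it is within $\epsilon$ of $f$. ∎

## IV. Discussion

The construction of Theorem 1(a) can be summarized as follows.

1. Compile the table (1) once, as in [5]. Nothing else depends on $f$.
2. Implement the middle of the frequency range by interpolation, and its two ends by the doubling network.
3. Correct the network by interpolating its error, and combine the branches on shared queries.

Theorem 3 explains why a single loss in normalization changes the cost so much. When $f$ has large coefficients at $z^{\pm d}$ and there are no spare queries, almost all of the amplitude must stay on the two extreme paths of the circuit. Each interior coefficient must then be supplied at a particular query. A constant loss lets the circuit treat the two ends separately.

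Three limitations remain. We have not optimized $\alpha_0$ or $\alpha_1$, and we do not determine the cost between them. For exact encodings, our bounds are $\Omega(L)$ and $\mathcal O(L^3)$. Finally, the results concern the counts of queries and calls. Each call to the explicit table costs $\mathcal O(d)$ gates, so we do not claim a lower total gate count than [5].

## Appendix A: Review of interpolation circuits

The next lemma is the circuit of [4] with general windows. For $F$ given on $N$ nodes, write $\hat F(\nu)=N^{-1}\sum_rF(\omega^r)\omega^{-r\nu}$.

**Lemma 4.** Let $X$ and $Y$ be intervals of at most $N$ integers. One call implements
$$\frac1{\sqrt{|X||Y|}}\sum_{i\in X,\,j\in Y}\hat F(i+j)\,z^{i+j}$$
with weight one. If $X$ and $Y$ are nonnegative, this takes $\max X$ forward queries before the call and $\max Y$ after it.

*Proof.* The vector $\varphi_X(r)=(N|X|)^{-1/2}\sum_{i\in X}(z\omega^{-r})^i$ has unit norm. It is prepared from a uniform superposition over $X$ by controlled powers of $U$ and a Fourier transform. The displayed function is $\sum_r\varphi_Y(r)F(\omega^r)\varphi_X(r)$. ∎

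Replacing $U$ by the diagonal unitary of a new set of nodes turns any circuit into a table of its amplitude, with no queries.

Taking $N=4p$, $X=[0,4p-1]$ and $Y=[-3p+1,-p]$ gives the formula of [4]. Every Laurent polynomial $g$ of degree at most $p$ satisfies
$$g=\sum_{r=0}^{4p-1}g(\omega^r)\,V_r,\qquad \sum_r|V_r(z)|\le\sqrt2,\tag{8}$$
where $V_r=\sqrt2\,\varphi_X(r)\varphi_Y(r)$ has frequencies in $(-3p,3p)$.

**Lemma 5.** Let $\tau_{\mu,p}(\nu)=\max\{0,1-|\nu-\mu|/p\}$.

(i) If $f$ is an ordinary polynomial of degree $d$, one call to its table on $4d$ nodes gives a table of $\sqrt{3/4}\,f$ on any number of nodes.

(ii) Let $F$ have frequencies in $[0,Q]$, with $N\ge2Q$, $0\le\mu\le Q$ and $1\le p\le Q$. One call implements $\sum_\nu\tau_{\mu,p}(\nu)F_\nu z^\nu$ with weight one. If $\mu\ge p-1$, it uses $\mu+p-1$ forward queries and no inverse queries.

(iii) Let $\ell\le Q$ be powers of two and $N\ge2Q$. A polynomial with frequencies in $[\ell,Q]$ is implemented from its table with weight $1+\frac12\log_2(Q/\ell)$. For frequencies in $[0,Q]$, weight $2+\frac12\log_2Q$ suffices. The circuit makes $Q$ forward queries, one call, and $Q$ more forward queries.

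*Proof.* For (i), take $X=[0,4d-1]$ and $Y=[-3d+1,0]$. Each $\nu\in[0,d]$ has $3d$ representations as $i+j$, and $\hat f$ vanishes at all other sums. For (ii), take $X=[0,p-1]$ and $Y=[\mu-p+1,\mu]$. For (iii), use
$$\tau_{Q,Q}(\nu)+\tfrac12\sum_{p=\ell,2\ell,\dots,Q/2}\tau_{p,p}(\nu)=\min\{\nu/\ell,1\}\qquad(0\le\nu\le Q),$$
and add $\tau_{0,1}$ when the constant term is present. ∎

## Appendix B: The proof of Theorem 2

The idea is to differentiate the amplitude with respect to the table. On average, the circuit must reproduce perturbations just inside the allowed frequency range, while it cannot produce frequencies just outside. The difference of two such perturbations can be bounded although each is large.

*Proof.* For ordinary polynomials, put $\mu=0$. For Laurent polynomials, put $\mu=-d$, and replace $z$ by $1/z$ if necessary so that there are at most $d+D$ inverse queries. In both cases, the amplitude has no frequencies below $\mu-D$, whatever the table contains.

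Let $H=\lfloor\log_8(d/(D+1))\rfloor$. If $H\le0$, then $L=\mathcal O(1)$, and the claim follows from $k\ge1$ and $\alpha\ge1-\epsilon$. Otherwise $H=\Omega(L)$.

**A random input.** For $1\le h\le H$, put $p_h=8^{h-1}(D+1)$, and let $V_{h,r}$ be the functions in (8) for $p=p_h$. Define
$$g_h=\frac{z^{4p_h}}{2\sqrt H}\sum_r\xi_{h,r}V_{h,r},\qquad B=\left[\prod_{h=1}^H\begin{pmatrix}1&g_h\\-\overline{g_h}&1\end{pmatrix}\right]_{12},\qquad f=\frac12+\frac{z^\mu B}8 .$$
The real and imaginary parts of the $\xi_{h,r}$ are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

By (8), $|g_h|\le H^{-1/2}$, so every partial product has norm less than $2$. The frequencies of $g_h$ lie in $(p_h,7p_h)$. Each frequency of $B$ is an alternating sum of an odd number of increasing positive frequencies, and so lies in $(0,d]$. Hence $f$ belongs to the required class and $|f-\frac12|<\frac14$.

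Put $\Phi=8z^{-\mu}(\alpha A_f-\frac12)$, so that $\|\Phi-B\|_\infty\le8\epsilon$. We regard $\Phi$ and $B$ as functions of arbitrary nearby $g_1,\dots,g_H$, using the table (1). Let $d_{h,\chi}$ be the derivative along $g_h\mapsto g_h+x\chi$ for real $x$. The combination
$$\partial_h[\chi]=\tfrac12\,(d_{h,\chi}-i\,d_{h,i\chi})$$
is complex-linear in $\chi$. The gates (1) have bounded derivatives on $|f-\frac12|\le\frac14$, and the circuit contains $k$ of them. Therefore
$$\Big\|\sum_h\partial_h[\chi_h]\Phi\Big\|_\infty=\mathcal O(\alpha k)\,\Big\|\sum_h|\chi_h|\Big\|_\infty .\tag{9}$$

**Two perturbations.** Let $\mathcal K_p(\theta)=\big(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\big)^2$. It has degree $p-1$ and mean $1/p$, and $\mathcal K_p(\theta)\le\min\{1,\pi^2/(p\theta)^2\}$ for $|\theta|\le\pi$. For a center $\phi$, define
$$\chi_h^\pm(e^{i\theta})=e^{\pm4ip_h(\theta-\phi)}\mathcal K_{p_h}(\theta-\phi),\qquad S^\pm(\phi)=\sum_h\big(\partial_h[\chi_h^\pm]\Phi\big)(e^{i\phi}).$$
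At distance $\delta$ from $\phi$,
$$\sum_h|\chi_h^+-\chi_h^-|\le\sum_h\min\{8p_h\delta,\;2\pi^2/(p_h\delta)^2\}=\mathcal O(1).$$
By (9), $|S^+-S^-|=\mathcal O(\alpha k)$.

Expanding $\chi_h^-$ writes $S^-(\phi)$ as a linear combination of the functions $e^{-i\nu\phi}(\partial_h[z^\nu]\Phi)(e^{i\phi})$ with $\nu<-D$. Derivatives of $\Phi$ have no frequencies below $-D$. Hence $S^-$ has only positive frequencies, and its average over $\phi$ is zero.

By (8), the direction $(\chi_h^+)_h$ is a direction in the variables $\xi$. Its coordinates have modulus $2\sqrt H\,\mathcal K_{p_h}(\theta_r-\phi)$, where the $\theta_r$ are the $4p_h$ node angles. Since $\sum_r\mathcal K_{p_h}^2\le\sum_r\mathcal K_{p_h}=4$, its Euclidean norm is at most $4H$. Integration by parts in $\xi$ and the Cauchy–Schwarz inequality give
$$\Big|\mathbb E\sum_h\partial_h[\chi_h^+](\Phi-B)(e^{i\phi})\Big|\le8\epsilon\cdot\pi\cdot4H .$$
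The matrix factors are independent with mean $\mathbb I$, so $\mathbb E\,\partial_h[\chi_h^+]B(e^{i\phi})=\chi_h^+(e^{i\phi})=1$. Thus $\operatorname{Re}\mathbb ES^+\ge(1-32\pi\epsilon)H\ge0.49H$ for every $\phi$. Averaging $S^+-S^-$ over $\xi$ and $\phi$ proves $\alpha k=\Omega(H)$. ∎

## Appendix C: The proof of Theorem 3

*Proof.* Let $\rho>0$ be a small constant, and set $\alpha_0=1+\rho^2$, $\epsilon_0=\rho^2$, $q=\sum_iq_i$ and $n=2d$. Integrals and $L^p$ norms refer to normalized measure on the circle.

The targets $z^{\pm d}$ force exactly $d$ queries of each kind. Up to fixed gates, an inverse query is $z^{-1}$ times a forward query. We may therefore write
$$z^dA_f(z)=\langle0|V_nZV_{n-1}\cdots ZV_0|0\rangle,\qquad Z=\Pi_0+z\Pi_1,$$
where $\Pi_0$ and $\Pi_1$ project onto the values of the control qubit.

**A random input.** For independent uniform signs $\xi_\nu$, let
$$G=d^{-1/2}\sum_{\nu=1}^{d-1}\xi_\nu\cos\nu\theta .$$
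Let $\mathcal F$ be the Fejér mean, with multiplier $\tau_{0,d}$, and put
$$g=\mathcal F\operatorname{sign}(\mathcal FG),\qquad f=\sqrt{1-\rho^2}\cos d\theta+i\rho g .$$
The function $g$ is real, has degree less than $d$, and satisfies $|g|\le1$. Hence $\|f\|_\infty\le1$.

We have $\int gG=\|\mathcal FG\|_1$, $\mathbb E\|\mathcal FG\|_2^2\ge1/16$ and $\mathbb E\|\mathcal FG\|_4^4\le3$. Hölder's inequality gives $\mathbb E\int gG\ge c_0$ for an absolute $c_0>0$. Consequently,
$$\Big|\mathbb E\int A_fG\Big|\ge\frac{c_0\rho-\rho^2}{2}.\tag{10}$$

**The extreme paths.** Expand each $Z$ into its two terms. This writes the amplitude as a sum over paths $s\in\{0,1\}^n$. A path *switches at* $t$ if $s_t\ne s_{t+1}$. For $\sigma\in\{0,1\}$, define
$$u_t^\sigma=\Pi_\sigma V_{t-1}\cdots\Pi_\sigma V_0|0\rangle,\qquad w_t^\sigma=\Pi_\sigma V_t^\dagger\cdots\Pi_\sigma V_n^\dagger|0\rangle,$$
$$\lambda_t^\sigma=\|u_t^\sigma\|^2-\|u_{t+1}^\sigma\|^2,\qquad\tilde\lambda_t^\sigma=\|w_{t+1}^\sigma\|^2-\|w_t^\sigma\|^2 .$$
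The two extreme coefficients of $A_f$ are $\langle w_n^\sigma,u_n^\sigma\rangle=\langle w_1^\sigma,u_1^\sigma\rangle$. Their moduli sum to at least $(\sqrt{1-\rho^2}-2\epsilon)/\alpha\ge1-4\rho^2$. By Cauchy–Schwarz, $\sum_\sigma\|u_n^\sigma\|^2$ and $\sum_\sigma\|w_1^\sigma\|^2$ are both at least $1-8\rho^2$. Therefore
$$\sum_{t,\sigma}\lambda_t^\sigma\le8\rho^2,\qquad\sum_{t,\sigma}\tilde\lambda_t^\sigma\le8\rho^2 .\tag{11}$$
Paths without switches have frequency $\pm d$ and contribute nothing to (10).

**Paths with at least two switches.** Bisect the set of positions $[1,n)$ recursively. Each such path determines a unique node $[a,c)=[a,b)\cup[b,c)$ with its first switch in $[a,b)$ and its last in $[b,c)$. Fix this node and the values $s_1=\sigma$ and $s_n=\sigma'$. Put $W_{b,a}=V_{b-1}Z\cdots V_aZ$. By inclusion–exclusion, the sum $T$ of these paths is a fixed power of $z$ times $y'y$, where
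$$y=W_{b,a}u_a^\sigma-z^{\sigma(b-a)}u_b^\sigma,\qquad y'=(w_c^{\sigma'})^\dagger W_{c,b}-z^{\sigma'(c-b)}(w_b^{\sigma'})^\dagger .$$
Both factors have pointwise norm at most $2$.

The coefficient of $z^{\sigma(b-a)}$ in $W_{b,a}u_a^\sigma$ is $V_{b-1}u_{b-1}^\sigma$. Its inner product with $u_b^\sigma$ is $\|u_b^\sigma\|^2$. Hence $\|y\|_2^2=\sum_{a\le t<b}\lambda_t^\sigma$, and likewise $\|y'\|_2^2=\sum_{b\le t<c}\tilde\lambda_t^{\sigma'}$. By (11), the terms at any depth $j$ satisfy
$$\sum_T\|T\|_{4/3}^{4/3}\le4^{1/3}\sum_T\|T\|_1=\mathcal O(\rho^2).$$

There are $\mathcal O(2^j)$ terms at depth $j$. Each has its frequencies in a fixed band of length $\mathcal O(d2^{-j})$. Only the corresponding band $G_T$ of $G$ contributes to $\int TG$, and Khintchine's inequality gives $\mathbb E\|G_T\|_4^4=\mathcal O(4^{-j})$. By Hölder's inequality, depth $j$ contributes at most
$$\Big(\sum_T\mathbb E\|G_T\|_4^4\Big)^{1/4}\Big(\sum_T\mathbb E\|T\|_{4/3}^{4/3}\Big)^{3/4}=\mathcal O(2^{-j/4}\rho^{3/2}).$$
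The total over all depths is $\mathcal O(\rho^{3/2})$.

**Paths with one switch.** The path that starts at $\sigma$ and switches at $t$ has coefficient $a_t^\sigma=\langle w_{t+1}^{1-\sigma},V_tu_t^\sigma\rangle$ and frequency $\pm(d-t)$. For $t\ne d$, it contributes $\xi_{|d-t|}a_t^\sigma/(2\sqrt d)$ to $\int A_fG$. For $t=d$, it contributes nothing. We claim that, for each $\sigma$,
$$\sum_{t\ne d}\big|\mathbb E\,\xi_{|d-t|}a_t^\sigma\big|=\mathcal O(\sqrt q).\tag{12}$$
At most $k\le q$ of the $V_t$ depend on $f$. Since $|a_t^\sigma|^2\le\lambda_t^\sigma$, these contribute at most $\sqrt q$. It remains to treat the fixed $V_t$.

Replace query $i$ by a CNOT from its control to a new record qubit $i$. Let $\hat u_t$ be the state obtained by running this circuit forward from $|0\rangle$ through query $t$. Let $\hat w_{t+1}$ be the state obtained by running it backward from $|0\rangle$ through query $t+1$. A single auxiliary circuit passes in order through all the states
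$$\Psi_t=\big(|0\rangle\hat u_t+|1\rangle\hat w_{t+1}\big)/\sqrt2,\qquad t=1,\dots,n-1 .$$
It first runs branch $1$ backward, and then undoes that run step by step while it advances branch $0$. Each $f$-dependent gate is used at most three times, with one extra control. These uses involve at most $6q$ qubits in total.

Let $\mathsf B$ be all qubits of the auxiliary circuit, and consider $I(\xi_\nu:\mathsf B\mid\xi_{<\nu})$. It starts at zero and is unchanged by fixed gates. A gate on a register $\mathsf C$ leaves the joint state of $\xi$ and $\mathsf B\setminus\mathsf C$ unchanged. By strong subadditivity, it raises this quantity by at most $I(\xi_\nu:\mathsf C\mid\mathsf B\setminus\mathsf C,\xi_{<\nu})$, evaluated after the gate. These nonnegative bounds sum over $\nu$ to $I(\xi:\mathsf C\mid\mathsf B\setminus\mathsf C)\le2\ln\dim\mathsf C$. Since the signs are independent, $I(\xi_\nu:\mathsf B)\le I(\xi_\nu:\mathsf B\mid\xi_{<\nu})$, and we obtain
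$$\sum_\nu\max_tI(\xi_\nu:\mathsf B)_{\Psi_t}=\mathcal O(q).\tag{13}$$

Fix $t$ with $V_t$ independent of $f$, and put $\nu=|d-t|$ and $I_t=I(\xi_\nu:\mathsf B)_{\Psi_t}$. The fixed operator
$$X=|1\rangle\langle0|\otimes|0^t(1-\sigma)^{n-t}\rangle\langle\sigma^t0^{n-t}|\otimes\Pi_{1-\sigma}V_t\Pi_\sigma$$
satisfies
$$\langle\Psi_t|X|\Psi_t\rangle=\tfrac12a_t^\sigma,\qquad\|X\Psi_t\|^2=\tfrac12\lambda_t^\sigma,\qquad\|X^\dagger\Psi_t\|^2=\tfrac12\tilde\lambda_t^{1-\sigma}.$$
Let $\varrho_\pm$ be the average of $|\Psi_t\rangle\langle\Psi_t|$ given $\xi_\nu=\pm1$. Relative entropy dominates squared Bures distance, because $D(\varrho\|\varrho')\ge-2\ln\|\sqrt\varrho\sqrt{\varrho'}\|_1$ [16]. The triangle inequality and Uhlmann's theorem therefore give purifications $\phi_\pm$ of $\varrho_\pm$ with $\|\phi_+-\phi_-\|^2\le4I_t$. Thus
$$\big|\mathbb E\,\xi_\nu a_t^\sigma\big|=\big|\operatorname{tr}X(\varrho_+-\varrho_-)\big|\le\|\phi_+-\phi_-\|\big(\|X\phi_+\|+\|X^\dagger\phi_-\|\big)\le2\sqrt{I_t}\Big(\sqrt{\mathbb E\lambda_t^\sigma}+\sqrt{\mathbb E\tilde\lambda_t^{1-\sigma}}\Big).$$
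Each $\nu$ occurs for two values of $t$. Summing with Cauchy–Schwarz, (11) and (13) proves (12).

Combining the three classes of paths with (10) gives
$$c_0\rho-\rho^2\le\mathcal O(\rho^{3/2})+\mathcal O\big(\sqrt{q/d}\big).$$
For a sufficiently small constant $\rho$, this forces $q=\Omega(d)$. ∎
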